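\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{appxthm}{Theorem}[section]
\newtheorem{appxlem}[appxthm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\lp}{L^2(\mathbb{P})}
\newcommand{\id}{\mathfrak{I}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\sigh}{\widehat{\Sigma}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Zb}{\bar{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Kernel PCA with Random Features: Sharp Reconstruction Errors\\ and the Necessary Number of Features}
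\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features reduce the cost of kernel principal component analysis (KPCA). Sriperumbudur and Sterge gave a number of features that suffices to preserve its reconstruction error in $\lp$. They left open whether this number is necessary, and what happens in stronger norms. We answer both questions. With $\ell$ components, $m$ bounded features and $n$ observations, we show that the expected error is $(1+o(1))(\sum_{i>\ell}\lambda_i^2+v/m+w/n)$, where $\lambda_i$ are the covariance eigenvalues and $v,w>0$ are explicit. This holds however $\ell,m,n$ tend to infinity, with no decay or gap assumption. For the norms between $\lp$ and the RKHS norm, we determine the error caused by the features up to constants. If $\lambda_i\asymp i^{-\alpha}$ and $n\gtrsim\ell^\alpha$, then order $\ell^\alpha$ features suffice in the RKHS norm, and Fourier features of a Mat\'ern kernel need that many. We also obtain matching upper and lower rates for fixed $\ell$ and for the embed-and-reconstruct error. The results in stronger norms rest on a two-sided bound for fractional powers of a sample covariance operator, which holds with absolute constants for every distribution with a second moment.
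\end{abstract}
\setlength{\parskip}{4pt}

\section{Introduction}

Consider a random variable $X$ with law $\Pb$ on a space $\X$, and a reproducing kernel Hilbert space (RKHS) $\Hk$ with kernel $k$. Kernel PCA \citep{SSM98} summarizes $X$ by the coordinates of $k(\cdot,X)$ along the $\ell$ leading eigenfunctions of its covariance operator $\Sigma$. The empirical version (EKPCA) works with the Gram matrix of $n$ observations and takes $O(n^2\ell)$ operations. When
\begin{equation}\label{eq:kernel}
k(x,y)=\int_\Theta\varphi(x,\theta)\varphi(y,\theta)\,d\Lambda(\theta),
\end{equation}
one can follow \citet{RR08}, draw $\theta_1,\ldots,\theta_m$ from $\Lambda$, and run linear PCA on the $m$ features $\varphi(X,\theta_j)$. This method (RF-EKPCA) takes $O(m^2n)$ operations. We ask how small $m$ can be before the statistical performance suffers.

\citet{SS22} measured the performance by the error $R_{\sigh_m,\ell}$ of reconstructing the centered kernel function in $\lp$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, let $\Nc_\Sigma(t)=\sum_i\lambda_i/(\lambda_i+t)$, and let $\tau_\ell=\sum_{i>\ell}\lambda_i^2$, which is the error of population KPCA. Their main result (Theorem 6; we use the numbering of the arXiv version) states that with high probability
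\begin{equation}\label{eq:old}
\tfrac14\tau_\ell\le R_{\sigh_m,\ell}\lesssim\Nc_\Sigma(t)(\lambda_{\ell+1}+t)^2+\frac1m+\frac1n,
\end{equation}
provided that $m\gtrsim1/\tau_\ell$ and $\frac{\log(m\wedge n)}{m\wedge n}\lesssim t\le\lambda_1/3$. The lower bound involves neither $m$ nor $n$, so \eqref{eq:old} gives only a sufficient condition on $m$. That paper leaves open whether the condition is sharp (Remark 6), what happens in norms stronger than that of $\lp$, including the RKHS norm (Remark 7), and how the excess error behaves for fixed $\ell$ (Section 5). We address all three questions.

\subsection{Contributions}

\noindent\emph{(i)} In Section~\ref{sec:RE} we replace \eqref{eq:old} by an exact first-order formula,
\[
\E R_{\sigh_m,\ell}=(1+o(1))\Big(\tau_\ell+\frac vm+\frac wn\Big),
\]
with explicit $v,w>0$ and a finite-sample remainder (Theorem~\ref{thm:RE}). It follows that RF-EKPCA attains the rate of EKPCA if and only if $m\gtrsim n\wedge\tau_\ell^{-1}$. For fixed $\ell$, we show that the excess error is of exact order $1/m+1/n$ (Theorem~\ref{thm:fixed}).

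\noindent\emph{(ii)} In Section~\ref{sec:ER} we study the second criterion of \citet{SS22}, the embed-and-reconstruct error. Under polynomial or exponential decay and a non-degeneracy condition, its exact order is $\tau_\ell+1/m+\ell/n$ (Theorem~\ref{thm:ER}). The resulting best rate improves on the known one by a power of $n$.

\noindent\emph{(iii)} In Section~\ref{sec:schatten} we treat the norms indexed by $s\in[0,1]$, where $s=0$ is $\lp$ and $s=1$ is the RKHS norm. We identify a functional $\Psi_s(m)$ of the feature distribution that gives the order of the error due to the features (Theorem~\ref{thm:schatten}). Under polynomial decay, this yields a sufficient number of features for every $s$, which is also necessary for Fourier features of Mat\'ern kernels (Corollary~\ref{cor:schatten}).

The last set of results rests on Theorem~\ref{thm:power}, which may be useful elsewhere. It bounds $\E\norm{T_m^p-T^p}_2^2$ from both sides for $\frac12\le p\le1$, where $T$ is the second moment operator of an arbitrary random vector and $T_m$ is its sample version.

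\subsection{Related work}

The closest work is \citet{SS22}, from which we take the setting, the embedding operators and the error criteria. \citet{LP14} bounded the error of the random feature Gram matrix. \citet{UMMA18} gave upper bounds for fixed $\ell$ on a different criterion, the variance captured by a lifted subspace; our lower bounds do not concern that criterion. \citet{GMRM24} studied the mean squared distance between the kernel feature map and the best rotation of a random feature map. It is at most the quantity in Theorem~\ref{thm:power} with $p=\frac12$. For $\lambda_i\lesssim i^{-\alpha}$ they obtained the rate $m^{-(\alpha-1)/(4\alpha-2)}$ under moment assumptions. For bounded features, our bound gives $m^{-(\alpha-1)/\alpha}$.

Without kernel approximation, the reconstruction error in the Hilbert space norm was analyzed by \citet{STWCK05}, \citet{BBZ07} and \citet{RCR13}, and under sub-Gaussian assumptions by \citet{RW20} and \citet{MW20}. The Nystr\"om approximation was analyzed by \citet{SSRR20} and \citet{StS22}. To our knowledge, none of this literature gives lower bounds in $m$ for the criteria considered here, or upper bounds for RF-EKPCA when $s>0$.

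Several of our ingredients are known. The upper bound for fixed $\ell$ is a standard perturbation argument, in the spirit of \citet{ZB05} and of the early versions of \citet{SS22}. The functional $\Psi_s$ is built from the ridge leverage function of \citet{B17} and \citet{A17}. One step in the proof of Theorem~\ref{thm:power} is a variant of the bound on the Bures distance by the Bures $\chi^2$-divergence from quantum information \citep[see][]{BOW19}; we prove the version that we need.

\section{Definitions \& Notation}

All Hilbert spaces are real and separable. We write $\norm{\cdot}$ for the norm of a vector, and $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ for the Hilbert--Schmidt and operator norms. We set $(x\otimes y)z=\inner yzx$ and abbreviate $A+tI$ to $A+t$. The relation $A\preceq B$ means that $B-A$ is positive.

For a positive compact operator $A$, let $\lambda_i(A)$ be its eigenvalues in decreasing order, padded with zeros. Let $P_\ell(A)$ be the orthogonal projection onto its $\ell$ leading eigenvectors, where null vectors are discarded and ties are broken measurably. Let $\Pi_t(A)$ be the spectral projection for $[0,t]$, and let $\Nc_A(t)=\tr A(A+t)^{-1}$.

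The constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $\ell,m,n$. For nonnegative random sequences, $U\lesssim_PV$ means that $U/V$ is bounded in probability, and $U\asymp_PV$ means that this holds in both directions. The symbol $\E$ averages over all randomness, and $\E_X$ averages over a fresh $X\sim\Pb$ only.

\section{Variants of Kernel PCA and Their Reconstruction Errors}

Throughout, $\ell\ge1$, $m,n\ge2$, and the following assumptions hold.
\begin{itemize}
\item[$(A_1)$] $\Pb$ and $\Lambda$ are Borel probability measures on second countable spaces $\X$ and $\Theta$. The kernel is given by \eqref{eq:kernel}, where $\varphi$ is continuous and $|\varphi|\le\sqrt\kappa$.
\item[$(A_2)$] $\Sigma$ has rank at least two.
\end{itemize}
The eigenvalues need not be simple. The samples $(X_i)_{i\le n}\sim\Pb^n$ and $(\theta_j)_{j\le m}\sim\Lambda^m$ are independent.

\subsection{Population, empirical and approximate KPCA}

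Let $\Phi(x)=k(\cdot,x)\in\Hk$ and $\Phi_m(x)=m^{-1/2}(\varphi(x,\theta_j))_{j\le m}\in\R^m$. Their centered versions are $Z=\Phi-\E_X\Phi(X)$ and $Z_m=\Phi_m-\E_X\Phi_m(X)$, with sample means $\Zb$ and $\Zb_m$ over $X_1,\ldots,X_n$. The inclusion operator $\id:\Hk\to\lp$ and the approximation operator $\A:\R^m\to\lp$ are
\[
\id f=\inner f{Z(\cdot)},\qquad\A\beta=\inner\beta{Z_m(\cdot)}.
\]
The covariance operators of $\Phi(X)$ and $\Phi_m(X)$ are $\Sigma=\id^*\id$ and $\Sigma_m=\A^*\A$. RF-EKPCA computes $\Ph=P_\ell(\sigh_m)$, where
\[
\sigh_m=\frac1{n(n-1)}\sum_{i<j}(\Phi_m(X_i)-\Phi_m(X_j))\otimes(\Phi_m(X_i)-\Phi_m(X_j)).
\]
For $\theta\sim\Lambda$, let $u=\varphi(\cdot,\theta)-\E_X\varphi(X,\theta)\in\lp$, and define $u_j$ in the same way from $\theta_j$. Comparing integral kernels gives
\[
T:=\id\id^*=\E\,u\otimes u,\qquad T_m:=\A\A^*=\frac1m\sum_{j=1}^mu_j\otimes u_j.
\]
We write $(\lambda_i,e_i)$ for the eigenpairs of $T$ and $\mu_i$ for the eigenvalues of $T_m$. These are also the eigenvalues of $\Sigma$ and $\Sigma_m$. By $(A_1)$, each of $\norm u^2$, $\tr T$ and $\tr T_m$ is at most $\kappa$, and $\norm{Z(x)}^2$ and $\norm{Z_m(x)}^2$ are at most $4\kappa$.

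EKPCA uses $\Phi$ in place of $\Phi_m$, and we denote its covariance estimator by $\sigh$. We treat it as the case $m=\infty$, in which $\A=\id$, $T_m=T$ and $1/m=0$. Theorems~\ref{thm:RE}, \ref{thm:fixed} and \ref{thm:ER} and their proofs include this case.

\subsection{Reconstruction errors}

For $s\le1$, put $\id_s=T^{-s/2}\id$ and $\A_s=T_m^{-s/2}\A$, with inverses taken on the ranges. These operators are bounded, and they are partial isometries when $s=1$. The \emph{reconstruct-and-embed} (R-E) error is
\[
R_{\sigh_m,\ell,s}=\E_X\norm{\id_sZ(X)-\A_s\Ph(Z_m(X)-\Zb_m)}^2,\qquad R_{\sigh_m,\ell}=R_{\sigh_m,\ell,0}.
\]
Its value for population KPCA is $\tau_{\ell,s}=\sum_{i>\ell}\lambda_i^{2-s}$. Let $G$ be the pseudo-inverse of $\sigh_m\Ph$. The \emph{embed-and-reconstruct} (E-R) error is
\[
S_{\sigh_m,\ell}=\E_X\norm{\id Z(X)-\A G\A^*\A(Z_m(X)-\Zb_m)}^2.
\]
These are the criteria of Theorems 6, 8 and 12 in \citet{SS22}.

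\section{Computational vs.~Statistical Trade-off}

\subsection{Reconstruct and Embed (R-E)}\label{sec:RE}

Define
\[
w=\sum_i\lambda_i^2,\qquad v=\E\norm u^4-w.
\]
Since $\E\norm u^2=\sum_i\lambda_i$, Jensen's inequality and $(A_2)$ give $\kappa^2\ge v\ge\sum_{i\ne j}\lambda_i\lambda_j>0$. The next result (proved in Section~\ref{pf:RE}) splits the error into a deterministic term, a term that depends only on the features, and a term that depends only on the data.

\begin{theorem}\label{thm:RE}
Let $r=\tau_\ell/\kappa^2+1/m+1/n$.

\noindent(i) For $0<\delta<1$, with probability at least $1-3\delta$, simultaneously for all $\ell$,
\[
\sqrt{\tau_\ell}\le\sqrt{R_{\sigh_m,\ell}}\le\sqrt{\tau_\ell}+\kappa\Big(1+\sqrt{\log\tfrac1\delta}\Big)\Big(\frac2{\sqrt m}+\frac{10}{\sqrt n}\Big).
\]
(ii) There is an absolute constant $C$ such that
\[
\E\Big|R_{\sigh_m,\ell}-\tau_\ell-\norm{T_m-T}_2^2-\norm{\id\Zb}^2\Big|\le C\kappa^2r\,\eta(r^{1/6}),\qquad\eta(t)=t+\sqrt{t\,\Nc_\Sigma(\kappa t)},
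\]
and $\eta(t)\to0$ as $t\to0$.

\noindent(iii) If $\ell,m,n\to\infty$ at arbitrary rates, then
\[
\E R_{\sigh_m,\ell}=(1+o(1))\Big(\tau_\ell+\frac vm+\frac wn\Big)\qquad\text{and}\qquad R_{\sigh_m,\ell}\asymp_P\tau_\ell+\frac1m+\frac1n.
\]
\end{theorem}

\begin{corollary}[Number of features]\label{cor:RE}
Let $\ell,m,n\to\infty$ with $\ell\le n$.

\noindent(i) $R_{\sigh_m,\ell}\lesssim_PR_{\sigh,\ell}$ if and only if $m\gtrsim n\wedge\tau_\ell^{-1}$.

\noindent(ii) $R_{\sigh_m,\ell}/R_{\sigh,\ell}\to1$ in probability if and only if $m(\tau_\ell+1/n)\to\infty$.

\noindent(iii) Suppose $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. Some choice of $m$ achieves both $R_{\sigh_m,\ell}\lesssim_PR_{\sigh,\ell}$ and the saving $m^2n=o(n^2\ell)$ if and only if $\ell=o(n^{1/(4\alpha-3)})$.
\end{corollary}

\begin{remark}
(i) We have $\tau_\ell\le\Nc_\Sigma(t)(\lambda_{\ell+1}+t)^2$ for every $t>0$. Hence Theorem~\ref{thm:RE}(i) implies \eqref{eq:old}, without the conditions on $m$ and $t$.

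(ii) Corollary~\ref{cor:RE}(iii) shows that the range of computational gain found by \citet[Remark 4]{SS22} cannot be enlarged, whichever bounded representation \eqref{eq:kernel} of the kernel is fixed. The representation affects only the constant $v$.
\end{remark}

When $\ell$ is fixed, the error tends to $\tau_\ell$, so the methods should be compared through the excess error. The following result is proved in Section~\ref{pf:fixed}.

\begin{theorem}\label{thm:fixed}
Fix $\ell$ with $\lambda_\ell>\lambda_{\ell+1}$. As $m,n\to\infty$,
\[
R_{\sigh_m,\ell}-\tau_\ell\asymp_P\frac1m+\frac1n.
\]
In particular, RF-EKPCA attains the excess error rate of EKPCA if and only if $m\gtrsim n$.
\end{theorem}

\subsection{Embed and Reconstruct (E-R)}\label{sec:ER}

The E-R error involves inverse empirical eigenvalues. As in \citet[Theorem 8]{SS22}, we therefore require that $\lambda_\ell$ is not too small. The following result is proved in Section~\ref{pf:ER}.

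\begin{theorem}\label{thm:ER}
Let $\ell,m,n\to\infty$ with $\lambda_\ell(m\wedge n)/\log(m\wedge n)\to\infty$.

\noindent(i) We have $S_{\sigh_m,\ell}\lesssim_P\tau_\ell+1/m+\Nc_\Sigma(\lambda_\ell)/n$.

\noindent(ii) Suppose that $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, or $\lambda_i\asymp e^{-\gamma i}$ with $\gamma>0$. Suppose also that $\norm{\id Z(X)}^2\ge h_0$ almost surely for some $h_0>0$. Then
\[
S_{\sigh_m,\ell}\asymp_P\tau_\ell+\frac1m+\frac\ell n.
\]
\end{theorem}

\begin{remark}
(i) Under polynomial decay, the best rate in this range is $n^{-(1-\frac1{2\alpha})}$. It is attained at $\ell\asymp n^{\frac1{2\alpha}}$ and $m\gtrsim n^{1-\frac1{2\alpha}}$. The best rate in \citet[Corollary 10]{SS22} is $n^{-2\beta(1-\frac1{2\alpha})}$ with $\beta=\frac\alpha{3\alpha-1}\vee\frac25<\frac12$. For $\alpha=2$, the rate improves from $n^{-3/5}$ to $n^{-3/4}$. Under exponential decay, it improves from $n^{-4/5}\log n$ to $n^{-1}\log n$.

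(ii) The term $\ell/n$ is absent from Theorem~\ref{thm:RE}. So the two criteria do have different rates, which the earlier upper bounds could only suggest.

(iii) The condition on $h_0$ holds if $k(x,x)$ is constant and $\Pb$ has compact support. Indeed, $Z$ is continuous, and $Z(x)\perp\ker\id$ for $x$ in the support. Thus $\id Z(x)=0$ would force $\Phi(x)=\E\Phi(X)$, which contradicts $\norm{\E\Phi(X)}^2=k(x,x)-\tr\Sigma$.
\end{remark}

\subsection{Schatten norms}\label{sec:schatten}

Theorem 12 of \citet{SS22} covers RF-EKPCA for $-2\le s\le0$. We now take $0\le s\le1$ and define
\begin{equation}\label{eq:Psi}
\Psi_s(m)=\frac1m\sum_{i:\lambda_i>0}\E\Big[\inner u{e_i}^2\,\Big\langle u,\Big(T+\lambda_i+\frac{u\otimes u}m\Big)^{-s}u\Big\rangle\Big].
\end{equation}
Thus $\Psi_0(m)=\E\norm u^4/m$. In terms of the ridge leverage $L(t)=\inner u{(T+t)^{-1}u}$, the Sherman--Morrison formula gives
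\[
\Psi_1(m)=\sum_i\E\Big[\inner u{e_i}^2\frac{L(\lambda_i)}{m+L(\lambda_i)}\Big].
\]
We also set
\[
\Mc_s(t)=t\sum_i\frac{\lambda_i}{(\lambda_i+t)^s},\qquad
\tau^*_{\ell,s}=\min_{0\le j<\ell}(\ell-j)^{s-1}\Big(\sum_{i>j}\lambda_i\Big)^{2-s}\ \ (s<1),\qquad\tau^*_{\ell,1}=\tau_{\ell,1}.
\]
We have $\tau^*_{\ell,s}\lesssim\tau_{\ell,s}$ under polynomial decay (take $j=\lfloor\ell/2\rfloor$) and under exponential decay (take $j=\ell-1$). The next two results are proved in Sections~\ref{pf:schatten} and \ref{pf:corschatten}.

\begin{theorem}\label{thm:schatten}
For all $0\le s\le1$ and all $\ell,m,n$, the following hold:
\begin{align*}
\text{(i)}\quad&\sqrt{\tau_{\ell,s}}\le\sqrt{\E R_{\sigh_m,\ell,s}}\le\sqrt{\tau_{\ell,s}}+32\sqrt{\Psi_s(m)}+10\sqrt{\Mc_s(\kappa/n)};\\
\text{(ii)}\quad&\sqrt{\E R_{\sigh_m,\ell,s}}\ge\frac{\sqrt v}{4\kappa}\sqrt{\Psi_s(m)}-\sqrt{\tau^*_{\ell,s}}-8\sqrt{\Mc_s(\kappa/n)};\\
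\text{(iii)}\quad&\frac{(\tr\Sigma)^2}{3\kappa^sm}\le\Psi_s(m)\le\Mc_s(\kappa/m).
\end{align*}
Consequently, if $\tau^*_{\ell,s}+\Mc_s(\kappa/n)\lesssim\tau_{\ell,s}$, then $\E R_{\sigh_m,\ell,s}\asymp\tau_{\ell,s}+\Psi_s(m)$ uniformly in $m$.
\end{theorem}

By the \emph{Mat\'ern model} we mean the following. The measure $\Pb$ has a density on $[0,1]^d$ that is bounded above and away from zero. The features are $\varphi(x,(\omega,b))=\sqrt2\cos(\inner\omega x+b)$, where $b$ is uniform on $[0,2\pi]$ and $\omega$ is independent of $b$ with density proportional to $(1+\norm\omega^2)^{-d\alpha/2}$, $\alpha>1$. In this model $\lambda_i\asymp i^{-\alpha}$ \citep{W63}; centering shifts the index by at most one.

\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:schatten}
Suppose $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, let $\ell\to\infty$, and put
\[
m_s(\ell)=\begin{cases}
\ell^{\alpha(2-s)-1},&0\le s<1-1/\alpha,\\
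\ell^\alpha\log\ell,&s=1-1/\alpha,\\
\ell^\alpha,&1-1/\alpha<s\le1.
\end{cases}
\]
Assume $n\gtrsim m_s(\ell)$. For $\E R_{\sigh_m,\ell,s}\asymp\tau_{\ell,s}$ to hold, the condition $m\gtrsim m_s(\ell)$ is
\begin{itemize}
\item[(i)] sufficient for every feature map;
\item[(ii)] necessary for every feature map if $s<1-1/\alpha$;
\item[(iii)] necessary for every $s\in[0,1]$ in the Mat\'ern model.
\end{itemize}
\end{corollary}

\begin{remark}
(i) In the RKHS norm, RF-EKPCA thus attains the population rate at lower cost than EKPCA whenever $\ell=o(n^{1/(2\alpha-1)})$. For comparison, \citet{StS22} use order $\ell^\alpha\log n$ uniformly sampled Nystr\"om points in this norm.

(ii) The kernel and $\Pb$ do not determine the number of features when $s=1$. Let $\Pb$ be uniform on $[0,1]$, let $e_i(x)=\sqrt2\cos(\pi ix)$, and let $\lambda_i\propto i^{-\alpha}$ sum to one, with $\alpha>2$. If $u=e_i$ with probability $\lambda_i$, then $\Psi_1(m)=\sum_i\lambda_i/(1+2m\lambda_i)\asymp m^{-(1-1/\alpha)}$. If $u=\sum_i\epsilon_i\sqrt{\lambda_i}e_i$ with independent random signs, then the kernel is the same, but $L=\Nc_\Sigma$ and $\Psi_1(m)\asymp1/m$. The two feature maps need $m\gtrsim\ell^\alpha$ and $m\gtrsim\ell^{\alpha-1}$, respectively.

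(iii) For $s<0$, the map $x\mapsto x^{1-s/2}$ is Lipschitz on $[0,2\kappa]$. The proof of Theorem~\ref{thm:RE}(i) then gives $R_{\sigh_m,\ell,s}\lesssim_P\tau_{\ell,s}+1/m+1/n$. This replaces the term $m^{s/2}$ in \citet[Theorem 12]{SS22} by $1/m$.
\end{remark}

\section{Discussion}

In $\lp$, random features add the kernel approximation error $\norm{T_m-T}_2^2$ to the error of EKPCA, to first order. Truncating to $\ell\to\infty$ components does not reduce this term, and this is why the earlier sufficient condition is necessary. In stronger norms, the order of the added error can depend on the distribution of the features, and $\Psi_s$ describes this dependence.

Some questions remain. Our lower bounds concern RF-EKPCA with independent features, and do not apply to methods that select or reweight the features using the data. For $s>0$, the two-sided result is in expectation and assumes $\Mc_s(\kappa/n)\lesssim\tau_{\ell,s}$; we do not claim that its dependence on $n$ is sharp. Finally, Theorem~\ref{thm:ER} does not cover $\lambda_\ell\lesssim\log(m\wedge n)/(m\wedge n)$.

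\section{Proofs}\label{sec:proofs}

All statements are homogeneous under rescaling of $\varphi$, so we take $\kappa=1$ here and in Appendix~\ref{app:tech}, except in Section~\ref{pf:corschatten}. We put $p=1-s/2$ and
\[
\Qh=I-\Ph,\qquad D=T_m^p-T^p,\qquad F=\sigh_m-\Sigma_m,\qquad N=\A_s\Qh\A^*,\qquad d_\ell(A)=\Big(\sum_{i>\ell}\lambda_i(A)^2\Big)^{1/2}.
\]
We abbreviate the errors to $R$ and $S$, and write $\E'$ for expectation given the features. In Sections~\ref{pf:RE}--\ref{pf:ER} we have $s=0$, and we set
\[
\xi=\sqrt{\tau_\ell}+2\norm D_2+2\norm F_2.
\]
Lemma~\ref{lem:decomp} then gives
\begin{equation}\label{eq:basic}
R=\norm{N-D}_2^2+\norm{\A\Ph\Zb_m}^2\ge\tau_\ell,\qquad\norm N_2\le\norm{\Qh\Sigma_m}_2\le\xi-\norm D_2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:RE}}\label{pf:RE}

\emph{(i)} By \eqref{eq:basic}, $\sqrt{\tau_\ell}\le\sqrt R\le\xi+\norm{\Zb_m}$. Apply Lemma~\ref{lem:moments}(iv), whose events do not depend on $\ell$.

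\noindent\emph{(ii)} Fix $t>0$ and write $\Pi=\Pi_t(T)$, $\Pi'=I-\Pi$ and $\Pi_m=\Pi_t(\Sigma_m)$. We estimate the terms of
\[
R=\norm D_2^2+\norm N_2^2-2\tr(ND)+\norm{\A\Ph\Zb_m}^2.
\]

\underline{\emph{The term $\norm N_2^2$.}} We have $\norm N_2=\norm{\Qh\Sigma_m\Qh}_2$ and $d_\ell(\Sigma_m)=d_\ell(T_m)$. Apply the first bound of Lemma~\ref{lem:op}(iii) to $(T,T_m)$ and the second to $(\Sigma_m,\sigh_m)$. Both $d_\ell(T)+2\norm D_2$ and $d_\ell(\Sigma_m)+2\norm F_2$ are at most $\xi$, so
\[
\big|\norm N_2-\sqrt{\tau_\ell}\big|\le\norm{\Pi D}_2+2\norm{\Pi_mF}_2+\xi^2/t.
\]
Multiplying by $\norm N_2+\sqrt{\tau_\ell}\le2\xi$ gives
\begin{equation}\label{eq:t1}
\big|\norm N_2^2-\tau_\ell\big|\le2\xi\norm{\Pi D}_2+4\xi\norm{\Pi_mF}_2+2\xi^3/t.
\end{equation}

\underline{\emph{The cross term.}} We show that $N$ is of second order on the range of $\Pi'$. Since $N$ is positive and $\A^*T=\Sigma_m\A^*-\A^*D$,
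\begin{equation}\label{eq:second}
\norm{\Pi'N\Pi'}_2\le\norm{\Qh\A^*\Pi'}_2^2\le t^{-2}\norm{\Qh\A^*T}_2^2\le t^{-2}\big(\norm{\Qh\Sigma_m}_2+\norm D_2\big)^2\le\xi^2/t^2.
\end{equation}
The decomposition $D=\Pi'D\Pi'+\Pi D+\Pi'D\Pi$ now yields
\begin{equation}\label{eq:t2}
|\tr(ND)|\le\xi^3/t^2+2\xi\norm{\Pi D}_2.
\end{equation}

\underline{\emph{The centering term.}} As $\norm\A_\infty\le1$ and $\norm{\A\Qh}_\infty^2=\norm N_\infty\le\xi$,
\begin{equation}\label{eq:t3}
\big|\norm{\A\Ph\Zb_m}^2-\norm{\A\Zb_m}^2\big|\le2\sqrt\xi\,\norm{\Zb_m}^2.
\end{equation}
By Lemma~\ref{lem:moments}(i) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:t4}
\E\big|\norm{\A\Zb_m}^2-\norm{\id\Zb}^2\big|\le\sqrt{\frac v{mn}}\cdot\frac2{\sqrt n}\le2r^{3/2}.
\end{equation}

Integrating the tails in Lemma~\ref{lem:moments}(iv) gives $\E\xi^4+\E\norm{\Zb_m}^4\le Cr^2$. Since $x\mathbf 1_{\{x\le t\}}\le2tx/(x+t)$, parts (i)--(iii) of that lemma give
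\begin{equation}\label{eq:tails}
\E\norm{\Pi D}_2^2\le\frac{2t\Nc_\Sigma(t)}m,\qquad\E\norm{\Pi_mF}_2^2\le\frac{10t\Nc_\Sigma(t)}n.
\end{equation}
Combine \eqref{eq:t1} and \eqref{eq:t2}--\eqref{eq:tails} with H\"older's inequality. The left side of (ii) is at most
\[
C\Big(r\sqrt{t\Nc_\Sigma(t)}+r^{3/2}(1+t^{-1}+t^{-2})+r^{5/4}\Big).
\]
Take $t=r^{1/6}$ and use $r\le2$ to obtain the claim. Finally, $t\Nc_\Sigma(t)=\sum_i\lambda_it/(\lambda_i+t)\to0$ by dominated convergence.

\noindent\emph{(iii)} Here $r\to0$, so the remainder in (ii) is $o(r)$ in $L^1$. We have $\E\norm D_2^2=v/m$ and $\E\norm{\id\Zb}^2=w/n$ with $v,w>0$, which gives the first assertion. By the central limit theorem in Hilbert spaces, $\sqrt mD$ and $\sqrt n\,\id\Zb$ converge in law to nonzero centered Gaussian elements. These have no atom at zero. Hence $\norm D_2^2\asymp_P1/m$ and $\norm{\id\Zb}^2\asymp_P1/n$, which gives the second assertion.\qed

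\subsection{Proof of Corollary~\ref{cor:RE}}

By Theorem~\ref{thm:RE}(iii), $R_{\sigh_m,\ell}/R_{\sigh,\ell}\asymp_P1+[m(\tau_\ell+1/n)]^{-1}$, which proves (i). By Theorem~\ref{thm:RE}(ii),
\[
R_{\sigh_m,\ell}-R_{\sigh,\ell}=\norm D_2^2+o_P(r).
\]
If $m(\tau_\ell+1/n)\to\infty$, this is $o_P(R_{\sigh,\ell})$. Otherwise $1/m\gtrsim r$ along a subsequence, and there the difference is $\gtrsim_Pr\gtrsim_PR_{\sigh,\ell}$. This proves (ii). For (iii), note that $\tau_\ell\asymp\ell^{1-2\alpha}$. A suitable $m$ exists exactly when $n\wedge\ell^{2\alpha-1}=o(\sqrt{n\ell})$. Since $\ell\le n$, this means $\ell^{4\alpha-3}=o(n)$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{pf:fixed}

Let $T_\le=TP_\ell(T)$, $T_>=T-T_\le$ and $B=\A\Ph\A^*$. The operator $B$ is positive and has rank at most $\ell$. For $c\ge0$,
\[
\norm{T_\le+cT_>-B}_2^2-c^2\tau_\ell=\norm{T_\le-B}_2^2-2c\tr(T_>B).
\]
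If $c\lambda_{\ell+1}\le\lambda_\ell$, the left side is nonnegative by Lemma~\ref{lem:op}(ii). Therefore $0\le2\tr(T_>B)\le(\lambda_{\ell+1}/\lambda_\ell)\norm{T_\le-B}_2^2$. Taking $c=1$ gives
\begin{equation}\label{eq:excess}
R-\tau_\ell\asymp\norm{T_\le-B}_2^2+\norm{\A\Ph\Zb_m}^2.
\end{equation}
Let $g=\lambda_\ell-\lambda_{\ell+1}$. Choose a Lipschitz function $f$ that is $0$ on $[0,\lambda_{\ell+1}+g/3]$ and $1$ on $[\lambda_\ell-g/3,\infty)$. We work on the event $\norm D_2+\norm F_2\le g/3$, whose probability tends to one. By Weyl's inequality, $P_\ell(A)=f(A)$ for $A=T,T_m,\Sigma_m,\sigh_m$. Put $M=T_mf(T_m)-T_\le$. Since $\A f(\Sigma_m)=f(T_m)\A$, Lemmas~\ref{lem:op}(i) and \ref{lem:moments} give
\[
\norm M_2=O_P(m^{-1/2}),\quad\norm{B-T_\le-M}_2=O_P(n^{-1/2}),\quad\norm{\A\Ph\Zb_m-f(T)\id\Zb}=o_P(n^{-1/2}).
\]
Together with \eqref{eq:excess}, these prove the upper bound.

For the lower bound, $\inner{e_1}{f(T)\id\Zb}$ is a mean of $n$ i.i.d.\ centered variables with variance $\lambda_1^2$. The central limit theorem gives $1/n\lesssim_PR-\tau_\ell$, and hence also $\norm M_2^2\lesssim_PR-\tau_\ell$. With $Q=I-f(T_m)$ we have $QMe_1=-\lambda_1Qe_1$ and $De_1=Me_1+T_mQe_1$. Thus
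\[
\norm{De_1}\le(1+1/\lambda_1)\norm M_2.
\]
The vector $De_1$ is a mean of $m$ independent copies of $\inner u{e_1}u-\lambda_1e_1$. If this centered vector vanished almost surely, then $u$ would be a multiple of $e_1$, contrary to $(A_2)$. So $1/m\lesssim_P\norm{De_1}^2\lesssim_PR-\tau_\ell$.\qed

\subsection{Proof of Theorem~\ref{thm:ER}}\label{pf:ER}

Put $J=\A GF\A^*$. Since $G\Sigma_m=\Ph-GF$, Lemma~\ref{lem:decomp}(i) gives
\begin{equation}\label{eq:S}
S=\norm{T-\A G\Sigma_m\A^*}_2^2+\norm{\A G\Sigma_m\Zb_m}^2=\norm{N-D+J}_2^2+\norm{\A G\Sigma_m\Zb_m}^2.
\end{equation}
As $G$ has rank at most $\ell$, we have $S\ge\tau_\ell$.

Let $t=\lambda_\ell/11$. We claim that with probability tending to one,
\begin{equation}\label{eq:good}
\tfrac12(T+t)\preceq T_m+t\preceq2(T+t),\qquad\tfrac12(\Sigma_m+t)\preceq\sigh_m+t\preceq2(\Sigma_m+t).
\end{equation}
Take $(z,A)=(u,T)$, and then, given the features, $(z,A)=(Z_m(X),\Sigma_m)$. In both cases $t\le\norm A_\infty$ with probability tending to one. Apply Theorem~\ref{thm:bernstein} to $(A+t)^{-1/2}(z\otimes z)(A+t)^{-1/2}$, with norm bound $4/t$ and $V=\frac4tA(A+t)^{-1}$. Here $\tr V/\norm V_\infty\le2/t$, so the assumption on $\lambda_\ell$ makes both deviations $o_P(1)$. This handles $D$ and the part $F_1$ of $F$ in Lemma~\ref{lem:moments}(ii). By the same lemma, $\E\norm{(\Sigma_m+t)^{-1/2}F_2(\Sigma_m+t)^{-1/2}}_2^2\le4/(nt)^2\to0$. The claim follows.

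On the event \eqref{eq:good} we have $3t\le\lambda_\ell(\sigh_m)+t\le48t$. So $tG\preceq\frac12\Ph$, and $\frac12(\sigh_m-t)\preceq\Sigma_m\preceq2\sigh_m+t$ implies $\frac14\Ph\preceq G^{1/2}\Sigma_mG^{1/2}\preceq3\Ph$. With $W=\norm{G^{1/2}F\Sigma_m^{1/2}}_2$, we obtain
\begin{equation}\label{eq:JW}
\tfrac14W^2\le\norm J_2^2\le3W^2,\qquad\norm{\A G\Sigma_m\Zb_m}\le3\norm{\Zb_m}.
\end{equation}
For $K\ge1$, a comparison on each eigenvector of $\sigh_m$ shows that
\[
(\sigh_m+Kt)^{-1}-\tfrac{48}K(\sigh_m+t)^{-1}\preceq G\preceq\tfrac32(\sigh_m+t)^{-1}.
\]
Define $Y(a)=\norm{(\Sigma_m+a)^{-1/2}F\Sigma_m^{1/2}}_2^2$. By \eqref{eq:good},
\begin{equation}\label{eq:WY}
\tfrac12Y(Kt)-\tfrac{96}KY(t)\le W^2\le3Y(t).
\end{equation}

\noindent\emph{(i)} Since $\norm{\Sigma_m^{1/2}Z_m}^2\le4$, the contribution of $F_1$ to $\E'Y(t)$ is at most $4\Nc_{\Sigma_m}(t)/n$. By Lemma~\ref{lem:moments}(ii), that of $F_2$ is at most $4\Nc_{\Sigma_m}(t)/n^2$. Lemma~\ref{lem:moments}(iii) then gives $\E Y(t)\lesssim\Nc_\Sigma(t)/n\le11\Nc_\Sigma(\lambda_\ell)/n$. By \eqref{eq:basic} and \eqref{eq:S}--\eqref{eq:WY},
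\[
\sqrt S\le\xi+3\sqrt{Y(t)}+3\norm{\Zb_m}.
\]
The result follows because $\Nc_\Sigma(\lambda_\ell)\ge\frac12$.

\noindent\emph{(ii)} Under either decay, $\ell/2\le\Nc_\Sigma(\lambda_\ell)\le\ell+\sum_{i>\ell}\lambda_i/\lambda_\ell\lesssim\ell$. So the upper bound follows from (i). We prove the lower bound in two steps.

\underline{\emph{Step 1: $\norm J_2^2\gtrsim_P\ell/n$.}} Fix $K\ge1$ and condition on the features. Let $B=(\Sigma_m+Kt)^{-1/2}$ and
\[
\zeta_i=B\big(Z_m(X_i)\otimes Z_m(X_i)-\Sigma_m\big)\Sigma_m^{1/2},\qquad\sigma^2=\E'\norm{\zeta_1}_2^2.
\]
Then $\sigma^2\ge\E_X[\norm{BZ_m(X)}^2\norm{\A Z_m(X)}^2]-1$. By Lemma~\ref{lem:decomp}(i), $\E_X\norm{\A Z_m(X)-\id Z(X)}^2=\norm D_2^2$. So the set where $\norm{\A Z_m}^2<h_0/4$ has $\Pb$-measure at most $4\norm D_2^2/h_0$. As $\norm{BZ_m}^2\le4/t$,
\[
\sigma^2\ge\tfrac14h_0\,\Nc_{\Sigma_m}(Kt)-4\norm D_2^2/t-1,\qquad\text{where }\norm D_2^2/t=o_P(1).
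\]
By the first part of \eqref{eq:good}, $\lambda_i\ge3Kt$ implies $\mu_i\ge Kt$. Hence, for large $\ell$,
\[
\Nc_{\Sigma_m}(Kt)\ge\tfrac12\#\{i:\lambda_i\ge3Kt\}\ge cK^{-\beta}\ell.
\]
Here $c>0$ does not depend on $K$, and $\beta=1/\alpha$ for polynomial decay and $\beta=0$ for exponential decay. In particular, $\sigma^2\to\infty$ in probability.

Next, $\norm{\zeta_1}_2^2\le64/t$. For every Hilbert--Schmidt operator $H$,
\[
\E'\tr(H^*\zeta_1)^2\le\E_X\inner{BZ_m(X)}{H\Sigma_m^{1/2}Z_m(X)}^2\le4\E_X\norm{H^*BZ_m(X)}^2\le4\norm H_2^2.
\]
The variable $n^{-1}\norm{\sum_i\zeta_i}_2^2$ has conditional mean $\sigma^2$. Expanding the square shows that its conditional variance is at most
\[
n^{-1}\E'\norm{\zeta_1}_2^4+2\E'\tr(\zeta_1^*\zeta_2)^2\le\Big(\frac{64}{nt}+8\Big)\sigma^2.
\]
By Chebyshev's inequality, $n\norm{BF_1\Sigma_m^{1/2}}_2^2/\sigma^2\to1$ in probability. Also $\norm{BF_2\Sigma_m^{1/2}}_2^2=O_P(\ell/n^2)$. Thus $Y(Kt)\ge c'K^{-\beta}\ell/n$ with probability tending to one, where $c'$ does not depend on $K$. For $\delta>0$, Markov's inequality gives $Y(t)\le C\ell/(\delta n)$ with probability at least $1-\delta$. Since $\beta<1$, we can choose $K$ with $96C/(\delta K)\le c'K^{-\beta}/4$. Step 1 now follows from \eqref{eq:JW} and \eqref{eq:WY}.

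\underline{\emph{Step 2: $J$ and $D$ do not cancel in \eqref{eq:S}.}} Let $r'=\tau_\ell+1/m+\ell/n$, which tends to zero because $\ell\lambda_\ell\le1$. The quantities $\xi$, $W$ and $\norm J_2$ are $O_P(\sqrt{r'})$, while $\norm F_2=o_P(\sqrt{r'})$ because $\ell\to\infty$. From $\Sigma_mG=\Ph-FG$ we get
\[
TJ=\A\Ph F\A^*-\A FGF\A^*-DJ,\qquad\text{so}\qquad\norm{TJ}_2\le\norm F_2+W^2+\norm D_2\norm J_2=o_P(\sqrt{r'}).
\]
Fix $t_0>0$ and let $\Pi=\Pi_{t_0}(T)$ and $\Pi'=I-\Pi$. Then $\norm{\Pi'J}_2=o_P(\sqrt{r'})$, and $\norm{\Pi'N\Pi'}_2=O_P(r')$ by \eqref{eq:second}. Compressing $N-D+J$ by $\Pi'$ gives
\[
\norm D_2\le\norm{\Pi'D\Pi'}_2+2\norm{\Pi D}_2\le\sqrt S+2\norm{\Pi D}_2+o_P(\sqrt{r'}).
\]
By \eqref{eq:tails}, $\E\norm{\Pi D}_2^2/r'$ is uniformly small when $t_0$ is small. Hence $\norm D_2\le\sqrt S+o_P(\sqrt{r'})$. It follows that $\norm J_2\le\sqrt S+\xi\le4\sqrt S+o_P(\sqrt{r'})$, and so
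\[
\sqrt{\tau_\ell}+\norm D_2+\norm J_2\le6\sqrt S+o_P(\sqrt{r'}).
\]
The left side is $\gtrsim_P\sqrt{r'}$, by Step 1 and $\norm D_2^2\asymp_P1/m$.\qed

\subsection{Proof of Theorem~\ref{thm:schatten}}\label{pf:schatten}

\emph{(i)} The lower bound is in Lemma~\ref{lem:decomp}(ii). The same lemma gives
\[
\sqrt R\le\sqrt{\tau_{\ell,s}}+2\norm D_2+2\norm{\sigh_m^p-\Sigma_m^p}_2+\norm{\Zb_m}.
\]
By Theorem~\ref{thm:power}, $\E\norm D_2^2\le256\Psi_s(m)$. By Lemma~\ref{lem:data}, $\E\norm{\sigh_m^p-\Sigma_m^p}_2^2\le15\Mc_s(1/n)$. Also $\E\norm{\Zb_m}^2=\tr\Sigma/n\le2\Mc_s(1/n)$. Minkowski's inequality finishes the proof.

\noindent\emph{(ii)} The spectra of $T$ and $T_m$ lie in $[0,1]$. So Lemma~\ref{lem:op}(i) and \eqref{eq:scalar} give $\E\norm D_2^2\ge\frac14\E\norm{T_m-T}_2^2=v/(4m)$. By Theorem~\ref{thm:power} and $v\le1$,
\[
\Psi_s(m)\le8\E\norm D_2^2+\frac2m\le\frac{16}v\E\norm D_2^2.
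\]
On the other hand, Lemma~\ref{lem:decomp}(ii) gives $\norm D_2\le\sqrt R+d_\ell(T_m^p)+2\norm{\sigh_m^p-\Sigma_m^p}_2$. Apply Minkowski's inequality with Lemmas~\ref{lem:data} and \ref{lem:tail}.

\noindent\emph{(iii)} The map $A\mapsto A^{-s}$ reverses the operator order, and
\[
\lambda_i+u\otimes u/m\preceq T+\lambda_i+u\otimes u/m\preceq3I.
\]
So the second factor in the expectation in \eqref{eq:Psi} is at least $\norm u^2/3$. It is at most $\norm u^2(\lambda_i+\norm u^2/m)^{-s}\le(\lambda_i+1/m)^{-s}$. Sum over $i$, using $\E\inner u{e_i}^2=\lambda_i$ and $\E\norm u^4\ge(\tr\Sigma)^2$.

For the last assertion, (ii) gives $\Psi_s(m)\lesssim\E R+\tau_{\ell,s}\le2\E R$, and (i) gives the reverse bound.\qed

\subsection{Proof of Corollary~\ref{cor:schatten}}\label{pf:corschatten}

We have $\tau^*_{\ell,s}\lesssim\tau_{\ell,s}\asymp\ell^{1-\alpha(2-s)}$. Splitting the sum that defines $\Mc_s$ at $i\approx m^{1/\alpha}$ gives
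\begin{equation}\label{eq:M}
\Mc_s(\kappa/m)\asymp\begin{cases}1/m,&s<1-1/\alpha,\\(\log m)/m,&s=1-1/\alpha,\\m^{-(2-s-1/\alpha)},&s>1-1/\alpha.\end{cases}
\end{equation}
Thus $\Mc_s(\kappa/m)\lesssim\tau_{\ell,s}$ exactly when $m\gtrsim m_s(\ell)$, and likewise for $n$. By Theorem~\ref{thm:schatten}, $\E R\asymp\tau_{\ell,s}+\Psi_s(m)$. Parts (i) and (ii) follow from Theorem~\ref{thm:schatten}(iii).

For (iii), it suffices to show that $\Psi_s(m)\gtrsim\Mc_s(\kappa/m)$ in the Mat\'ern model when $s>0$. Use $u\otimes u\preceq\kappa I$ in \eqref{eq:Psi}, and then $(a+b+c)^{-s}\ge\frac s3\int_{a\vee b\vee c}^\infty t^{-s-1}dt$. This gives
\begin{equation}\label{eq:layer}
\Psi_s(m)\ge\frac1m\sum_{i,j}\frac{\E\inner u{e_i}^2\inner u{e_j}^2}{(\lambda_i+\lambda_j+\kappa/m)^s}\ge\frac s{3m}\int_{\kappa/m}^\infty t^{-s-1}\,\E\norm{\Pi_t(T)u}^4\,dt.
\end{equation}
Let $\varrho$ be the density of $\Pb$. Let $\chi$ be a smooth function supported in the open cube with $\int\chi=1$, and let $\widehat\chi$ be its Fourier transform. For $\theta=(\omega,b)$, write $u_\theta$ for the centered feature and put $f=\chi\,\varphi(\cdot,\theta)/\varrho$. Then $\norm f\lesssim1$ in $\lp$, uniformly in $\theta$. The product formula for cosines gives
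\[
|\inner f{u_\theta}-1|\le|\widehat\chi(2\omega)|+2|\widehat\chi(\omega)|,\qquad|\inner f{u_{\theta'}}|\le|\widehat\chi(\omega-\omega')|+|\widehat\chi(\omega+\omega')|+2|\widehat\chi(\omega)|.
\]
Square the second bound and integrate over $\theta'$, separately for $\norm{\omega'}\le\norm\omega/2$ and $\norm{\omega'}>\norm\omega/2$. Since $\widehat\chi$ decays faster than every power, $\inner f{Tf}\lesssim\norm\omega^{-d\alpha}$. Moreover, $\norm{(I-\Pi_t(T))f}^2\le\inner f{Tf}/t$. So for large $\norm\omega$,
\[
\tfrac12\le\inner f{u_\theta}\le C\norm{\Pi_t(T)u_\theta}+C\big(t\norm\omega^{d\alpha}\big)^{-1/2}.
\]
For small $t$, it follows that $\norm{\Pi_t(T)u_\theta}\gtrsim1$ whenever $\norm\omega\ge C't^{-1/(d\alpha)}$. This event has probability $\asymp t^{1-1/\alpha}$. Hence \eqref{eq:layer} gives $\Psi_s(m)\gtrsim m^{-1}\int_{\kappa/m}^ct^{-s-1/\alpha}dt$ for large $m$, which has the order in \eqref{eq:M}. Bounded $m$ is covered by Theorem~\ref{thm:schatten}(iii).\qed

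\appendix
\numberwithin{equation}{section}

\section{Technical Results}\label{app:tech}

We keep the notation of Section~\ref{sec:proofs}. For $0\le s\le1$, $p=1-s/2$ and $a\ge b\ge0$ with $a>0$, concavity gives $pa^{p-1}(a-b)\le a^p-b^p\le a^{p-1}(a-b)$. Hence, for $a,b\ge0$ not both zero,
\begin{equation}\label{eq:scalar}
\frac{(a-b)^2}{4(a+b)^s}\le\frac{(a-b)^2}{4(a\vee b)^s}\le(a^p-b^p)^2\le\frac{(a-b)^2}{(a\vee b)^s}\le\frac{2(a-b)^2}{(a+b)^s}.
\end{equation}

\begin{appxlem}\label{lem:op}
Let $A,B$ be positive Hilbert--Schmidt operators, and put $Q_A=I-P_\ell(A)$ and $Q_B=I-P_\ell(B)$.

\noindent(i) Let $(a_i,x_i)$ and $(b_j,y_j)$ be complete orthonormal eigensystems of $A$ and $B$. For continuous $f$,
\[
\norm{f(A)-f(B)}_2^2=\sum_{i,j}(f(a_i)-f(b_j))^2\inner{x_i}{y_j}^2.
\]
In particular, $\norm{f(A)-f(B)}_2\le\mathrm{Lip}(f)\norm{A-B}_2$.

\noindent(ii) $d_\ell(A)$ is the Hilbert--Schmidt distance from $A$ to the operators of rank at most $\ell$. Moreover, $|d_\ell(A)-d_\ell(B)|\le\norm{A-B}_2$ and $\norm{Q_BA}_2\le d_\ell(A)+2\norm{A-B}_2$.

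\noindent(iii) For $t>0$, let $\epsilon=\norm{\Pi_t(A)(B-A)}_2+t^{-1}(d_\ell(A)+2\norm{B-A}_2)\norm{B-A}_2$. Then
\[
|d_\ell(A)-d_\ell(B)|\le\epsilon,\qquad0\le\norm{Q_BAQ_B}_2-d_\ell(A)\le2\epsilon.
\]
\end{appxlem}

\begin{proof}
Parts (i) and (ii) are standard. For (i), sum the squares of $\inner{x_i}{(f(A)-f(B))y_j}$. The first claim in (ii) is the Eckart--Young theorem, and it implies the second. The third follows from $\norm{Q_BB}_2=d_\ell(B)$.

For (iii), let $Q\in\{Q_A,Q_B\}$. Since $\norm{Q(I-\Pi_t(A))}_2\le\norm{QA}_2/t$, part (ii) gives $\norm{Q(B-A)}_2\le\epsilon$. Also $\norm{QAQ}_2=\norm{A-A^{1/2}(I-Q)A^{1/2}}_2\ge d_\ell(A)$, and likewise for $B$. Therefore
\[
d_\ell(A)\le\norm{Q_BAQ_B}_2\le d_\ell(B)+\epsilon,\qquad d_\ell(B)\le\norm{Q_ABQ_A}_2\le d_\ell(A)+\epsilon.\qedhere
\]
\end{proof}

\begin{appxlem}\label{lem:decomp}
(i) For bounded operators $B:\Hk\to\lp$ and $B':\R^m\to\lp$, and for $y\in\lp$,
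\[
\E_X\norm{BZ(X)-B'Z_m(X)+y}^2=\norm{B\id^*-B'\A^*}_2^2+\norm y^2.
\]
(ii) For every $s\le1$, we have $R=\norm{N-D}_2^2+\norm{\A_s\Ph\Zb_m}^2\ge\tau_{\ell,s}$ and
\[
\norm N_2\le\norm{\Qh\Sigma_m^p}_2\le d_\ell(T_m^p)+2\norm{\sigh_m^p-\Sigma_m^p}_2,\qquad d_\ell(T_m^p)\le\sqrt{\tau_{\ell,s}}+\norm D_2.
\]
\end{appxlem}

\begin{proof}
(i) The function $V=BZ-B'Z_m$ is centered, and $B\id^*-B'\A^*$ is the operator $f\mapsto\E_X[f(X)V(X)]$. Its squared Hilbert--Schmidt norm is $\E_X\norm{V(X)}^2$.

(ii) We have $\id_s\id^*=T^p$ and $\A_s\A^*=T_m^p$, so $\id_s\id^*-\A_s\Ph\A^*=N-D$. The identity follows from (i). Since $\A_s\Ph\A^*$ has rank at most $\ell$, we get $R\ge d_\ell(T^p)^2=\tau_{\ell,s}$. Let $\Qh_{ij}$ be the entries of $\Qh$ in an eigenbasis of $\Sigma_m$. Use the polar decomposition of $\A$, the inequality $\mu_i^{1-s}\mu_j\le\frac{1-s}{2-s}\mu_i^{2-s}+\frac1{2-s}\mu_j^{2-s}$ and the symmetry of $\Qh$ to obtain
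\[
\norm N_2^2\le\sum_{i,j}\mu_i^{1-s}\mu_j\Qh_{ij}^2\le\sum_{i,j}\mu_j^{2-s}\Qh_{ij}^2=\norm{\Qh\Sigma_m^p}_2^2.
\]
The remaining bounds follow from Lemma~\ref{lem:op}(ii), because $\Ph=P_\ell(\sigh_m^p)$.
\end{proof}

\begin{appxlem}\label{lem:moments}
(i) $\E(T_m-T)^2\preceq T/m$, $\ \E\norm{T_m-T}_2^2=v/m$ and $\E\norm{\A\Zb_m-\id\Zb}^2=v/(mn)$.

\noindent(ii) With $z_i=Z_m(X_i)$, we have $F=F_1-F_2$, where
\[
F_1=\frac1n\sum_i(z_i\otimes z_i-\Sigma_m),\qquad F_2=\frac1{n(n-1)}\sum_{i\ne j}z_i\otimes z_j.
\]
Moreover, $\E'F=0$ and $\E'F^2\preceq5\Sigma_m/n$. For self-adjoint $B,B'$ that depend only on the features, $\E'\norm{BF_2B'}_2^2\le4n^{-2}\tr(B\Sigma_mB)\tr(B'\Sigma_mB')$.

\noindent(iii) If $f\ge0$ is continuous and concave on $[0,\infty)$ with $f(0)=0$, then $\E\tr f(\Sigma_m)\le\tr f(\Sigma)$.

\noindent(iv) With $c_\delta=1+\sqrt{\log(1/\delta)}$, each of the following holds with probability at least $1-\delta$:
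\[
\norm{T_m-T}_2\le c_\delta/\sqrt m,\qquad\norm F_2\le4c_\delta/\sqrt n,\qquad\norm{\Zb_m}\le2c_\delta/\sqrt n.
\]
\end{appxlem}

\begin{proof}
(i) We have $\E(T_m-T)^2=(\E[\norm u^2u\otimes u]-T^2)/m$, which gives the first two claims. By Lemma~\ref{lem:decomp}(i), $\E'\norm{\A\Zb_m-\id\Zb}^2=\norm{T_m-T}_2^2/n$.

(ii) The decomposition follows by expanding $\sigh_m$. A product in which some $z_i$ appears exactly once has conditional mean zero. So $F_1$ and $F_2$ are uncorrelated, and
\[
\E'F^2=\frac{\E'[\norm{z_1}^2z_1\otimes z_1]-\Sigma_m^2}n+\frac{\Sigma_m^2+(\tr\Sigma_m)\Sigma_m}{n(n-1)}\preceq\frac{5\Sigma_m}n.
\]
In $\norm{BF_2B'}_2^2$, the term $(i,j)$ is correlated only with $(i,j)$ and $(j,i)$. The Cauchy--Schwarz inequality gives the last bound, with the factor $2/(n(n-1))\le4/n^2$.

(iii) Apply Jensen's inequality to the spectral measure of $T_m$ at $e_i$, and then to $\E$. This gives $\E\inner{e_i}{f(T_m)e_i}\le f(\lambda_i)$. Sum over a complete eigenbasis of $T$.

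(iv) The three means are at most $1/\sqrt m$, $\sqrt{5/n}$ and $1/\sqrt n$, the last two given the features. Note that $\norm{x\otimes x-y\otimes y}_2^2\le\norm x^4+\norm y^4$. So changing one sample point changes the three quantities by at most $\sqrt2/m$, $4\sqrt2/n$ and $2/n$. Apply McDiarmid's inequality.
\end{proof}

\begin{appxlem}\label{lem:data}
For $0\le s\le1$, $\ \E\norm{\sigh_m^p-\Sigma_m^p}_2^2\le15\Mc_s(1/n)$.
\end{appxlem}

\begin{proof}
Condition on the features and put $t=5/n$. For an eigenpair $(\mu,\phi)$ of $\Sigma_m$, let $x\ge0$ be a random variable whose law is the expected spectral measure of $\sigh_m$ at $\phi$. By Lemma~\ref{lem:moments}(ii), $\E x=\mu$ and $\E(x-\mu)^2\le t\mu$. If $\mu=0$, then $x=0$. Otherwise, \eqref{eq:scalar} bounds $(x^p-\mu^p)^2$ both by $\mu^{-s}(x-\mu)^2$ and by $|x-\mu|^{2-s}$. H\"older's inequality gives $\E|x-\mu|^{2-s}\le(2\mu)^s(t\mu)^{1-s}$. Hence
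\[
\E'\norm{(\sigh_m^p-\Sigma_m^p)\phi}^2=\E(x^p-\mu^p)^2\le\frac{t\mu}{(\mu\vee\frac t2)^s}\le\frac{3t\mu}{(\mu+t)^s}.
\]
The function $\mu(\mu+t)^{-s}=(\mu+t)^{1-s}-t(\mu+t)^{-s}$ is concave in $\mu$. Summing over the eigenpairs and using Lemma~\ref{lem:moments}(iii) gives the bound $3\Mc_s(5/n)\le15\Mc_s(1/n)$.
\end{proof}

\begin{appxlem}\label{lem:tail}
For $0\le s\le1$, $\ \E\,d_\ell(T_m^p)^2=\E\sum_{i>\ell}\mu_i^{2-s}\le\tau^*_{\ell,s}$.
\end{appxlem}

\begin{proof}
For $j\ge0$ and $a\le m$, put $y_a=\norm{(I-P_j(T))u_a}^2/m$ and $Y=\sum_ay_a$. Then $\E Y=\sum_{i>j}\lambda_i$. Ky Fan's principle gives $\sum_{i>j}\mu_i\le Y$, and $j=\ell$ settles the case $s=1$.

Now let $j<\ell$. Adjoin to the range of $P_j(T)$ the vector $u_a$ with the largest $y_a$. The same principle gives $U:=\sum_{i>j+1}\mu_i\le Y-\max_ay_a$. Therefore
\[
U^2\le Y^2-Y\max_ay_a\le\sum_{a\ne b}y_ay_b,\qquad\text{so}\qquad\E U^2\le(\E Y)^2.
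\]
Since $\mu_{\ell+1}\le U/(\ell-j)$, we have $\sum_{i>\ell}\mu_i^{2-s}\le\mu_{\ell+1}^{1-s}U\le(\ell-j)^{s-1}U^{2-s}$. Finally, $\E U^{2-s}\le(\E Y)^{2-s}$ by Jensen's inequality.
\end{proof}

\section{Supplementary Results}

We quote two known inequalities and then prove the two-sided bound for fractional powers.

\begin{appxthm}[{\citealp{M17}; \citealp[Theorem A.1]{RCR13}}]\label{thm:bernstein}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\norm{Y_1}_\infty\le M$ and $\E(Y_1-\E Y_1)^2\preceq V$, where $V\ne0$ has finite trace. For $0<\delta<1$, put $\beta=\log\frac{4\tr V}{\delta\norm V_\infty}$. With probability at least $1-\delta$,
\[
\Big\lVert\frac1n\sum_iY_i-\E Y_1\Big\rVert_\infty\le C\Big(\frac{\beta M}n+\sqrt{\frac{\beta\norm V_\infty}n}\Big),
\]
where $C$ is an absolute constant.
\end{appxthm}

\begin{appxthm}[\citealp{AY81}]\label{thm:AY}
For bounded operators $A,B$ on a Hilbert space, $\norm{(A^*A)^{1/2}-(B^*B)^{1/2}}_2\le\sqrt2\norm{A-B}_2$.
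\end{appxthm}

Passing to a direct sum extends Theorem~\ref{thm:AY} to operators between two different spaces.

\begin{appxthm}\label{thm:power}
Let $u$ be any random element of a separable Hilbert space with $\E\norm u^2<\infty$, and let $u_1,\ldots,u_m$ be independent copies, $m\ge2$. Put $T=\E\,u\otimes u$ and $T_m=\frac1m\sum_ju_j\otimes u_j$, and define $\Psi_s(m)$ by \eqref{eq:Psi}. For $0\le s\le1$ and $p=1-s/2$,
\[
\frac18\Psi_s(m)-\frac{\tr T^{2-s}}{4m}\le\E\norm{T_m^p-T^p}_2^2\le256\,\Psi_s(m).
\]
\end{appxthm}

\begin{proof}
For $s=0$, the middle term equals $\Psi_0(m)-\tr T^2/m\ge0$, and the claim follows. Let $s>0$. Almost surely $u\perp\ker T$, so we may assume that $(e_i)$ is a basis and all $\lambda_i>0$. For $\rho\ge0$, define
\[
\Delta(\rho)=\sum_i\E\inner{y_i}{(T_m+\lambda_i+\rho)^{-1}y_i},\qquad\psi(\rho)=\sum_i\E\Big[\inner u{e_i}^2\frac{L(\lambda_i+\rho)}{m+L(\lambda_i+\rho)}\Big],
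\]
where $y_i=(T_m-\lambda_i)e_i$. If $(\mu_j,f_j)$ is a complete eigensystem of $T_m$, then
\begin{equation}\label{eq:Delta}
\Delta(\rho)=\E\sum_{i,j}\frac{(\lambda_i-\mu_j)^2}{\lambda_i+\mu_j+\rho}\inner{e_i}{f_j}^2.
\end{equation}
We have $x^{-s}=\int(x+\rho)^{-1}d\nu_s(\rho)$, where $\nu_1$ is the unit mass at zero and $d\nu_s=\frac{\sin\pi s}\pi\rho^{-s}d\rho$ on $(0,\infty)$ for $s<1$. The Sherman--Morrison formula gives $\Psi_s(m)=\int\psi\,d\nu_s$. By Lemma~\ref{lem:op}(i) and \eqref{eq:scalar},
\[
\frac14\int\Delta\,d\nu_s\le\E\norm{T_m^p-T^p}_2^2\le2\int\Delta\,d\nu_s.
\]
It therefore suffices to prove, and then integrate against $\nu_s$, the inequalities
\begin{equation}\label{eq:goal}
\frac12\psi(\rho)-\frac1m\sum_i\frac{\lambda_i^2}{2\lambda_i+\rho}\le\Delta(\rho)\le128\,\psi(\rho).
\end{equation}
By monotone convergence, we may take $\rho>0$.

\underline{\emph{Lower bound.}} Fix $i$ and drop it from the notation. Put
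\[
t=\lambda+\rho,\qquad a=\inner ue,\qquad h=\frac{L(t)}{m+L(t)},\qquad\gamma=\E[a^2h],\qquad\norm x_t^2=\inner x{(T+t)x}.
\]
We use the test vector
\[
\beta=\frac1m\sum_j(b(u_j)-g),\qquad b(u)=(1-h)a(T+t)^{-1}u,\qquad g=\E b(u).
\]
Since $(1-h)L(t)=mh$, we have $\inner{b(u)}u=mha$ and $\norm{b(u)}_t^2=mh(1-h)a^2$. In particular, all expectations below are finite. The vector $y$ is the sample mean of the centered vector $au-\lambda e$, so
\[
\E\inner\beta y=\frac1m\E\inner{b(u)}{au-\lambda e}=\gamma-\frac{\lambda\,\E[(1-h)a^2]}{m(\lambda+t)}\ge\gamma-\frac{\lambda^2}{m(\lambda+t)}.
\]
By symmetry, $\E\inner\beta{T_m\beta}=\E\inner\beta{u_1}^2$. Given $u_1$, the summands of $\beta$ with $j\ge2$ are independent and centered. Hence
\begin{align*}
\E\inner\beta{(T_m+t)\beta}&\le\frac1m\E\norm{b(u)-g}_t^2+\frac1{m^2}\E\inner{b(u)-g}u^2\\
&\le\E[h(1-h)a^2]-\frac{\norm g_t^2}m+2\E[h^2a^2]+\frac{2\norm g_t^2}{m^2}\le2\gamma,
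\end{align*}
where the last step uses $m\ge2$ and $h\le1$. For positive invertible $A$, we have $\inner y{A^{-1}y}\ge\inner\beta y-\frac14\inner\beta{A\beta}$. Thus
\[
\E\inner y{(T_m+t)^{-1}y}\ge\frac\gamma2-\frac{\lambda^2}{m(2\lambda+\rho)}.
\]
Summing over $i$ gives the left side of \eqref{eq:goal}.

\underline{\emph{Upper bound.}} Split $u=u'+u''$, where
\[
u'=\sum_i\mathbf 1_{\{L(\lambda_i+\rho)\le m\}}\inner u{e_i}e_i.
\]
Let $T'=\E\,u'\otimes u'$, $T''=\E\,u''\otimes u''$ and $T_m'=\frac1m\sum_ju_j'\otimes u_j'$. Put
\[
\psi_1=\frac1m\sum_i\E\big[\inner{u'}{e_i}^2L(\lambda_i+\rho)\big],\qquad\psi_2=\E\norm{u''}^2.
\]
Since $x\wedge1\le2x/(1+x)$, we have $\psi_1+\psi_2\le2\psi(\rho)$. With $c=\rho/2$, we pass from $T+c$ to $T_m+c$ through the operators
\[
B=T'+T''+c,\qquad B_m=T_m'+T''+c.
\]

First apply Theorem~\ref{thm:AY} to the two maps
\[
f\mapsto\big(m^{-1/2}(\inner{u_j}f)_{j\le m},\,0,\,\sqrt cf\big),\qquad f\mapsto\big(m^{-1/2}(\inner{u_j'}f)_{j\le m},\,(T'')^{1/2}f,\,\sqrt cf\big).
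\]
Their squared Hilbert--Schmidt distance has mean $2\psi_2$. Repeat the argument with the law of $u$ in place of its empirical measure. We obtain
\begin{equation}\label{eq:outer}
\E\norm{(T_m+c)^{1/2}-B_m^{1/2}}_2^2\le4\psi_2,\qquad\norm{(T+c)^{1/2}-B^{1/2}}_2^2\le4\psi_2.
\end{equation}

Next we compare $B_m$ with $B$. Let $\Gamma=B_m-B=T_m'-T'$. In an eigenbasis of $B$ with eigenvalues $b_i\ge c$, define a self-adjoint operator $H$ by $H_{ij}=\Gamma_{ij}/(\sqrt{b_i}+\sqrt{b_j})$. Then $(B^{1/2}+H)^2=B_m+H^2$. Apply Theorem~\ref{thm:AY} to $B^{1/2}+H$ and $B^{1/2}$, and then to $f\mapsto(B_m^{1/2}f,Hf)$ and $f\mapsto(B_m^{1/2}f,0)$. This shows that both $B^{1/2}$ and $B_m^{1/2}$ are within $\sqrt2\norm H_2$ of $(B_m+H^2)^{1/2}$. Hence
\[
\norm{B_m^{1/2}-B^{1/2}}_2^2\le8\norm H_2^2\le8\tr\big(\Gamma\,\mathbb L_B^{-1}\Gamma\big),
\]
where $\mathbb L_BY=BY+YB$ acts on Hilbert--Schmidt operators.

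Since $\inner uf^2\le2\inner{u'}f^2+2\inner{u''}f^2$, we have $B\succeq\frac12(T+c)$. Therefore $\mathbb L_B^{-1}\preceq2\mathbb L_{T+c}^{-1}$. Also $\E\inner{e_i}{\Gamma e_j}^2\le\frac1m\E[\inner{u'}{e_i}^2\inner u{e_j}^2]$. It follows that
\begin{equation}\label{eq:inner}
\E\norm{B_m^{1/2}-B^{1/2}}_2^2\le\frac{16}m\sum_{i,j}\frac{\E[\inner{u'}{e_i}^2\inner u{e_j}^2]}{\lambda_i+\lambda_j+\rho}=16\psi_1.
\end{equation}

Finally, $(x-y)^2/(x+y+\rho)\le2(\sqrt{x+c}-\sqrt{y+c})^2$ for $x,y\ge0$. By \eqref{eq:Delta}, Lemma~\ref{lem:op}(i), \eqref{eq:outer}, \eqref{eq:inner} and Minkowski's inequality,
\[
\Delta(\rho)\le2\E\norm{(T_m+c)^{1/2}-(T+c)^{1/2}}_2^2\le2\big(4\sqrt{\psi_1}+4\sqrt{\psi_2}\big)^2\le64(\psi_1+\psi_2)\le128\,\psi(\rho).\qedhere
\]
\end{proof}

\end{document}
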